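# Shunt: Optimally Meeting a Large Response Time Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A service level objective asks that few jobs have response time above a given threshold $t$. Scheduling theory for the light-tailed M/G/1 has mostly studied a proxy for this goal: fix a policy, then let $t\to\infty$. That approach led from FCFS to Nudge and then to Boost, which is regarded as strongly tail-optimal. But how few jobs must miss the threshold if the policy is chosen for that threshold?

We determine the minimum of $\mathbf P\{T>t\}$ up to a factor $1+o(1)$ as $t\to\infty$, for known job sizes with a class I light-tailed distribution. A simple policy, Shunt, attains it. Under a mild regularity condition, the formula is uniform over all loads bounded away from zero, so it includes heavy traffic. We also show that no policy, including Boost, is strongly optimal in the sense of Boxma and Zwart. At load $\rho$, every policy loses to some fixed competitor by an asymptotic factor of at least $1/(1-\rho)$ along a sequence of thresholds, and we compute the best possible factor. Finally, we solve the threshold problem in heavy traffic for unknown job sizes with bounded mean residual size.

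## 1 Introduction

### 1.1 The Case for Fixed Thresholds

An operator who promises response times below $t$ wants to minimize $\mathbf P\{T>t\}$ for that particular $t$. How to do so is a recognized open problem [7], even in the M/G/1.

Grosof, Yang, Scully and Harchol-Balter [6] showed that First-Come First-Served (FCFS) is not the answer for light-tailed job sizes. Their Nudge policy beats FCFS at every $t$ at once. Later work concentrated on the constant in the asymptotic formula $\mathbf P\{T>t\}\sim Ce^{-\gamma t}$, and Yu and Scully [17] showed that their Boost policy minimizes it.

These results do not say how far such policies are from the best possible at a given threshold. So we ask:

> *What is $\inf_\pi \mathbf P\{T^\pi>t\}$? Can one policy come close to it for all large $t$?*

### 1.2 The Case for Uniformity in Load

A limit taken at fixed load concerns thresholds that FCFS almost never misses. In practice, $t$ may be closer to the 99th percentile of FCFS. That percentile is large when the load is high, but a fixed-load limit says nothing about it. We therefore seek one formula that holds as $t\to\infty$, however quickly the load approaches 1.

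### 1.3 Our Answer: Shunt

Shunt runs FCFS until the work in the queue approaches $t$. It then moves a few big jobs to a side queue of low priority. These jobs may be late, but every other job is on time.

The main question is how big the moved jobs can be. Let $\ell=\min(t,1/\gamma)$. Roughly, an overflow lasts about $\ell^2$ time and requires about $\ell$ work to be removed. The candidates for removal are the jobs that are already waiting or arrive during the overflow, about $t+\ell^2$ in all. So the scheduler can restrict itself to the largest $1/n$ fraction of jobs, where $n=\ell+\gamma t$. We prove that Shunt does this well, and that no online policy does better.

The gain is large. Consider the M/M/1 at load $0.8$ as $t\to\infty$. Boost misses the threshold $72\%$ as often as FCFS, while Shunt misses it $4\%$ as often.

### 1.4 Contributions and Roadmap

All results assume a class I job size distribution. Job sizes are known except in Theorem 4.5.

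- We find the optimal violation probability as $t\to\infty$, uniformly in load for regular distributions (Theorem 4.1) and at fixed load for all class I distributions (Theorem 4.2). The proofs are in Section 5.
- At fixed load, we determine which separated sequences of thresholds one policy can optimize together (Theorem 4.3, Section 6).
- We show that no strongly optimal policy exists, and compute the best constant of weak optimality (Theorem 4.4, Section 7).
- We find the heavy-traffic optimum for unknown job sizes with bounded mean residual size (Theorem 4.5, Section 8).

## 2 Prior Work

### 2.1 Asymptotic Tails: The Best Tail Constant Is Known

Following Boxma and Zwart [2], a policy $\pi$ is *weakly optimal* if, for some finite $c$,
$$\limsup_{t\to\infty}\frac{\mathbf P\{T^\pi>t\}}{\mathbf P\{T^{\pi'}>t\}}\le c\qquad\text{for all policies }\pi'. \tag{1}$$
It is *strongly optimal* if one can take $c=1$. FCFS is weakly optimal for light tails, and Wierman and Zwart [15] conjectured that it is strongly optimal. Nudge [6] refuted the conjecture, and was refined in [3, 4, 14].

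Yu and Scully [17] found the least possible tail constant and attained it with Boost. Harlev, Yu and Scully [8] extended this to unknown job sizes. Minimizing the tail constant gives (1) with $c=1$ against every competitor for which $e^{\gamma t}\mathbf P\{T>t\}$ converges. Our competitors are policies for which it oscillates. Thus we do not contradict the optimality of Boost's tail constant, but we show that it does not imply strong optimality as defined by (1).

### 2.2 Fixed Thresholds: Offline Algorithms and Lost Work

The idea of discarding a large job to save others comes from the Moore–Hodgson algorithm [11]. That algorithm minimizes the number of late jobs offline, and was extended to similarly ordered release and due dates in [9].

In queueing, Kruk, Lehoczky, Ramanan and Shreve [10] studied Earliest-Deadline-First with reneging. They showed that it minimizes lost *work*. They also found that in heavy traffic it loses less work, by a factor of order $1-\rho$, than is late without reneging. Our objective counts *jobs*, so it matters which jobs carry the lost work.

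A waiting job can be discarded long after it arrives, so our problem also resembles admission control with lookahead [12, 16]. Those papers minimize mean delay subject to a rejection budget. We know of no earlier sharp asymptotics for the minimum fraction of late jobs with general light-tailed sizes.

## 3 Model

### 3.1 Notation

We study the M/G/1 with arrival rate $\lambda$, job size $S>0$ and load $\rho=\lambda\mathbf E[S]<1$. Let $s_{\max}\in(0,\infty]$ be the supremum of the support of $S$.

A policy produces a schedule that is jointly stationary with the arrivals. It may preempt, idle and randomize. We write $T^\pi$ for the response time of a typical job under $\pi$. A job arriving at time $a$ has *deadline* $a+t$, and is *late* if $T>t$.

A policy is *online* if the arrivals after any time are independent of the arrivals and schedule up to that time. It sees each job's size on arrival. Define
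$$\mathrm{OPT}(t)=\inf_{\pi\text{ online}}\mathbf P\{T^\pi>t\}.$$

### 3.2 Class I and Regular Distributions

As in [6], we assume that $S$ is *class I*. This means that for some $\theta_{\max}\in(0,\infty]$, the function $\mathbf E[e^{\theta S}]$ is finite for $\theta<\theta_{\max}$ and tends to infinity as $\theta\uparrow\theta_{\max}$. There is then a unique $\gamma>0$, written $\theta^*$ in [6], with
$$\lambda(\mathbf E[e^{\gamma S}]-1)=\gamma .$$

For $N\ge2$, let $q(N)=\inf\{x:\mathbf P\{S>x\}\le 1/N\}$. Then
$$\mathbf P\{S>q(N)\}\le 1/N\le\mathbf P\{S\ge q(N)\},\qquad q(N)=O(\log N),\qquad q(N)\uparrow s_{\max}.$$

**Definition 3.1 (Regular Distribution).** $S$ is *regular* if for every $\varepsilon>0$ there is $\delta>0$ such that $q(N^{1+\delta})\le(1+\varepsilon)q(N)$ for all large $N$.

Bounded, phase-type, gamma, truncated normal and light-tailed Weibull distributions are all regular.

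We fix $S$ and $\rho_0\in(0,1)$, and let $\lambda$ vary so that $\rho\in[\rho_0,1)$. Then $\gamma\le\gamma_0$, its value at load $\rho_0$. Fix $\theta_1\in(\gamma_0,\theta_{\max})$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on these choices, and $\sim$ and $o(1)$ refer to $t\to\infty$, uniformly in $\rho$. Put
$$\ell=\min(t,1/\gamma),\qquad n=\ell+\gamma t .$$
For $t\ge1$ we have $\sqrt t\le n\le Ct$.

### 3.3 Characterizing the Workload

Let $W(u)$ be the stationary workload of a nonidling server, and let $W$ have its distribution. Write $F(x)=\mathbf P\{W\le x\}$ and $\bar F=1-F$, so that $\bar F(x)=1$ for $x<0$. Let $X(u)$ be the work arriving in $(0,u]$, minus $u$.

We use the following standard facts [1]. The variable $W$ is distributed as $\sup_{u\ge0}X(u)$. It has an atom of mass $1-\rho$ at zero and a positive density
$$f(x)=\lambda\mathbf P\{W\le x<W+S\},\qquad x\ge0, \tag{2}$$
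where $S$ is independent of $W$. Lundberg's inequality states that $\bar F(x)\le e^{-\gamma x}$ for all real $x$.

Let $\kappa=(1-\rho)\gamma/(\lambda\mathbf E[Se^{\gamma S}]-1)$. Appendix A proves the following uniform version of the Cramér–Lundberg approximation.

**Lemma 3.2.** *Both $1-\rho$ and $\kappa$ lie between $c\gamma$ and $C\gamma$, and $\kappa/\gamma\to1$ as $\rho\to1$. Moreover,*
$$f(t)\sim\kappa e^{-\gamma t},\qquad \bar F(t)\sim\frac\kappa\gamma e^{-\gamma t},\qquad F(t)\sim1-e^{-\gamma t}.$$

In particular,
$$\mathbf P\{T^{\rm FCFS}>t\}=\bar F(t)+\frac{f(t)}{\lambda}\sim\frac{\kappa(\lambda+\gamma)}{\lambda\gamma}e^{-\gamma t}.$$

For $s\in(0,\infty]$, let $\Sigma_s(t)=\sum_{k\ge0}f(t+ks)$. When $s=\infty$, sums of this kind have only the term $k=0$. Define
$$A(t,s)=\frac{(1-\rho)\kappa e^{-\gamma t}}{\lambda(1-e^{-\gamma t})(1-e^{-\gamma s})}.$$
By Lemma 3.2, uniformly in $s$,
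$$A(t,s)\sim\frac{(1-\rho)\Sigma_s(t)}{\lambda F(t)}. \tag{3}$$
Lemma 3.2 and the concavity of $1-e^{-x}$ also give, for $s\le s'<\infty$,
$$A(t,s)\ge\frac{c\,e^{-\gamma t}}{\ell s},\qquad \frac{s}{s'}A(t,s)\le A(t,s')\le A(t,s). \tag{4}$$

### 3.4 Scheduling Algorithm: Shunt

Shunt has a size cutoff $s$ and a margin $d$. For large $t$, we set
$$s=q(n/\log^3t),\qquad d=\ell/\log t .$$
A job is *big* if its size is at least $s$.

Shunt keeps a main queue, served in FCFS order, and a side queue. The main queue has preemptive priority. Let $V$ be the work in the main queue. Each arrival joins the main queue, and then two rules are applied:

1. While $V>t-d$ and the main queue holds a big job that has not started service, move the most recent such job to the side queue.
2. If $V>t$ still holds, move the new arrival to the side queue.

These rules keep $V\le t$. Hence only moved jobs can be late.

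## 4 Main Results

### 4.1 Shunt Attains the Optimal Violation Probability

**Theorem 4.1 (Optimum, Uniformly in Load).** *Let $S$ be regular and class I. As $t\to\infty$, uniformly over $\rho\in[\rho_0,1)$,*
$$\mathrm{OPT}(t)\sim\mathbf P\{T^{\rm Shunt}>t\}\sim A(t,q(n)).$$
*Consequently,*
$$\frac{\mathrm{OPT}(t)}{\mathbf P\{T^{\rm FCFS}>t\}}\sim\frac{(1-\rho)\,\gamma}{(\lambda+\gamma)(1-e^{-\gamma t})(1-e^{-\gamma q(n)})}.$$

For example, let $\rho\to1$ and let $t$ be the 99th percentile of FCFS. The optimal violation probability is then asymptotic to $(1-\rho)\mathbf E[S]/(99\,q(n))$.

At fixed load, regularity is not needed.

**Theorem 4.2 (Optimum at Fixed Load).** *Let $S$ be class I and fix $\rho\in(0,1)$. As $t\to\infty$,*
$$\mathrm{OPT}(t)\sim\mathbf P\{T^{\rm Shunt}>t\}\sim C_{\rm opt}e^{-\gamma t},\qquad C_{\rm opt}=\frac{(1-\rho)\kappa}{\lambda(1-e^{-\gamma s_{\max}})}.$$
*The lower bound also holds for policies that know all future arrivals.*

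So at fixed load, the smallest achievable $(1-p)$-quantile of response time is $\gamma^{-1}\log(C_{\rm opt}/p)+o(1)$ as $p\to0$. In the M/M/1, the optimum is asymptotically $(1-\rho)^2$ times the tail of FCFS.

### 4.2 No Policy Is Strongly Optimal

Shunt depends on $t$. We next ask what a single policy can do. For any policy $\pi$, let
$$C^\pi=\limsup_{t\to\infty}e^{\gamma t}\mathbf P\{T^\pi>t\}.$$
We call $\pi$ *optimal along* a sequence $(t_k)$ if $\mathbf P\{T^\pi>t_k\}\sim\mathrm{OPT}(t_k)$ as $k\to\infty$.

**Theorem 4.3 (Simultaneous Thresholds).** *Let $S$ be class I and fix $\rho\in(0,1)$. Let $t_1<t_2<\cdots$ satisfy $\inf_k(t_{k+1}-t_k)>0$.*

*(a) Some policy is optimal along $(t_k)$ if and only if $t_{k+1}-t_k\to\infty$. It can then be chosen online, nonidling and nonpreemptive.*

*(b) Every policy that is optimal along $(t_k)$ has $C^\pi=\infty$. In particular, it does not stochastically improve upon FCFS.*

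Let $b(x)=-\gamma^{-1}\log(1-e^{-\gamma x})$. Boost serves jobs in order of arrival time minus $b(S)$. In our notation, Yu and Scully [17, Theorem 3.1] prove that $\mathbf P\{T^{\rm Boost}>t\}\sim C_{\rm Boost}e^{-\gamma t}$, where
$$C_{\rm Boost}=\frac\kappa\lambda\exp\!\big(\lambda\mathbf E[b(S)(e^{\gamma S}-1)]\big). \tag{5}$$

**Theorem 4.4 (Best Optimality Constant).** *Let $S$ be class I and fix $\rho\in(0,1)$. Every policy $\pi$ satisfies*
$$\sup_{\pi'\text{ online}}\ \limsup_{t\to\infty}\frac{\mathbf P\{T^\pi>t\}}{\mathbf P\{T^{\pi'}>t\}}=\frac{C^\pi}{C_{\rm opt}}\ \ge\ \frac{C_{\rm Boost}}{C_{\rm opt}}\ \ge\ \frac1{1-\rho}.$$
*Thus no policy is strongly optimal. The least possible $c$ in (1) is $C_{\rm Boost}/C_{\rm opt}$, and Boost attains it.*

In the M/M/1 at load $0.8$, this least constant is $5e^{77/60}\approx18$.

### 4.3 Unknown Job Sizes

A policy is *blind* if it bases its decisions only on past arrival times, past completions and independent randomness. Let $\mathrm{OPT}_{\rm blind}(t)$ be the optimum over blind policies. Let
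$$r=\sup_{0\le a<s_{\max}}\mathbf E[S-a\mid S>a].$$

**Theorem 4.5 (Blind Optimum).** *Let $S$ be class I with $r<\infty$. As $\rho\to1$ and $t\to\infty$, at any relative rate,*
$$\mathrm{OPT}_{\rm blind}(t)\sim\frac{1-\rho}{\lambda r\,(e^{\gamma t}-1)}.$$

If in addition $S$ is regular and $\gamma q(n)\to0$, then knowing job sizes is asymptotically worth a factor of $q(n)/r$.

## 5 Proof of Theorems 4.1 and 4.2: The Optimal Violation Probability

The lower and upper bounds both come from one balance equation for queues that lose work. We derive it first, then prove each bound, and combine them in Section 5.4.

### 5.1 A Balance Equation

A *cut process* is a stationary process $Y$ with $0\le Y(u)\le W(u)$ that evolves as follows. It jumps up by the size of each arrival, falls at rate 1 while positive, and may make downward jumps, called *cuts*. Its past must be independent of future arrivals. Cuts made at an arrival instant count as separate steps after the arrival. We write $Y\le x$ if this holds whenever all steps at an instant are complete.

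By work conservation, cuts remove work at rate $\mathbf P\{Y=0\}-(1-\rho)$.

Fix $x_0,s>0$. To a cut from $y$ to $y-z$, assign the *count weight* and the *work weight*
$$\sum_{k\ge0}\big[\bar F(x_0+ks-y)-\bar F(x_0+ks-y+z)\big]\qquad\text{and}\qquad\int_{y-z}^y\bar F(x_0-v)\,dv .$$
The count weight increases with $z$. For $z=js$, it telescopes to $\sum_{k<j}\bar F(x_0+ks-y)$. In particular, it equals 1 when $z=s$ and $y>x_0$.

**Lemma 5.1 (Balance).** *In a cut process, count weight accrues at mean rate at most $\mathbf P\{Y=0\}\Sigma_s(x_0)$. Work weight accrues at mean rate at most $\mathbf P\{Y=0\}\bar F(x_0)$. Both bounds are equalities if $Y\le x_0$.*

*Proof.* Fix $x\ge x_0$, and consider the bounded stationary process $\bar F(x-Y)$. By (2), arrivals increase it at mean rate $\mathbf E[f(x-Y);\,Y\le x]$. Service decreases it continuously at mean rate $\mathbf E[f(x-Y);\,0<Y\le x]$. The difference between these rates is $\mathbf P\{Y=0\}f(x)$.

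This difference equals the rate of the remaining decreases. These come from cuts, and from a jump each time service carries $Y$ down through $x$. The latter never occurs if $Y\le x_0$. Summing over $x=x_0+ks$ gives the first claim, and integrating over $x>x_0$ gives the second. ∎

The work weight of a cut is at most its size. So if $Y\le t$, then $\mathbf P\{Y=0\}\bar F(t)\le\mathbf P\{Y=0\}-(1-\rho)$. That is,
$$\mathbf P\{Y=0\}\ge\frac{1-\rho}{F(t)}. \tag{6}$$

### 5.2 Lower Bounds

Let $M$ be the maximum of $W(u)$ over a typical busy period. The formula for its distribution below is due to Takács [13].

**Lemma 5.2 (Busy Period Bound).** *We have $\mathbf P\{M>t\}=f(t)/(\lambda F(t))$. Every policy, online or not, satisfies*
$$\mathbf P\{T>t\}\ge L(t):=(1-\rho)\sum_{k\ge0}\mathbf P\{M>t+ks_{\max}\}.$$

*Proof.* Consider the process that is cut to zero whenever it exceeds $t$. Its cuts occur at rate $\lambda\mathbf P\{Y=0\}\mathbf P\{M>t\}$. With $x_0=t$ and $s=\infty$, each has count weight $F(t)$. Lemma 5.1 gives the formula.

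Now let a busy period start at time $v$ and reach its maximum at time $u$. The jobs arriving in $[v,u]$ have total size $M+u-v$. Those that are on time are served within $[v,u+t]$. So the late ones have total size at least $M-t$, and their number is at least $\sum_{k\ge0}\mathbf 1\{M>t+ks_{\max}\}$. Busy periods start at rate $\lambda(1-\rho)$, which gives the bound. ∎

When $S$ is unbounded, Lemma 5.2 lets one enormous job absorb a whole overflow. In heavy traffic, such jobs may be too rare for this. The next lemma accounts for their rarity. It uses the fact that an online policy must settle each job's fate within time $t$ of its arrival.

**Lemma 5.3 (Online Bound).** *For $0<s\le t$,*
$$\mathrm{OPT}(t)\ge\frac{(1-\rho)\Sigma_s(t)}{\lambda F(t)}-C(1+\gamma^2t)e^{-\gamma t}\,\mathbf E\big[\lceil S/s\rceil^2e^{\gamma S};\,S>s\big].$$

*Proof.* Fix an online policy. Call a job *huge* if $S>s$, and put $J=\lceil S/s\rceil$. Call a huge job arriving at time $a$ *exposed* if
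$$W(u)>t-\gamma^{-1}\log J\quad\text{for some }u\in[a,a+t].$$

Define a cut process $Y$ with two kinds of cuts:

- *Overflow cuts.* While $Y>t$, cut $s$.
- *Deadline cuts.* At the deadline of each late huge job, cut $\min(Y,S)$.

Whether a job is late is known at its deadline. Since the policy is online, the past of $Y$ is independent of future arrivals, as required.

**Step 1: Late jobs pay for overflow cuts.** Let $U$ be the workload of a nonidling queue fed only by the on-time jobs. The on-time jobs arriving in any interval $[v,u]$ are served within $[v,u+t]$, so $U\le t$. Let $Q$ be the total size of the late, unexposed huge jobs that have arrived and whose deadlines have not passed.

Start a counter $K$ at zero at a time when $W=0$. Add 1 when a late job that is not huge arrives. Add $J$ when a late exposed job arrives. Subtract 1 at each overflow cut. We claim that
$$K\ge0\qquad\text{and}\qquad Y\le U+Q+sK$$
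hold at all later times.

An arrival raises the right side by at least its size. Service and deadline cuts lower $Y$ by at least as much as the right side, unless they bring $Y$ to zero. At an overflow cut, we have $W\ge Y>t$. Every huge job whose deadline is pending is then exposed, so $Q=0$. Since $Y>t\ge U$, we must have $K\ge1$, and the cut lowers both sides by $s$. This proves the claim.

It follows that overflow cuts occur at a rate
$$R\le\lambda\mathbf P\{\text{late},\,S\le s\}+\lambda\mathbf E[J;\,\text{exposed}].$$

**Step 2: Apply the balance equation.** Take $x_0=t$. Each overflow cut has count weight 1. A deadline cut from level $y$ has count weight at most $J\bar F(t-y)\le J$. If the job is unexposed, then $y\le t-\gamma^{-1}\log J$, so Lundberg's inequality bounds the weight by 1. Since $Y\le t$, Lemma 5.1 gives
$$\begin{aligned}\mathbf P\{Y=0\}\Sigma_s(t)&\le R+\lambda\mathbf P\{\text{late},\,S>s\}+\lambda\mathbf E[J;\,\text{exposed}]\\&\le\lambda\mathbf P\{T>t\}+2\lambda\mathbf E[J;\,\text{exposed}].\end{aligned}\tag{7}$$

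**Step 3: Exposure is rare.** Let $\tau=c/\gamma^2$. By Lemma 3.2, we can choose $c$ so small that $(1-\rho)\tau\le1/(2\gamma)$ and $4\gamma^2\lambda\mathbf E[S^2]\tau\le1/2$. Apply Kolmogorov's inequality to the martingale $X(u)+(1-\rho)u$. It shows that, with probability at least $1/2$, we have $X(u)\ge-1/\gamma$ for all $u\le\tau$.

So after first exceeding a level $x$, the workload stays above $x-1/\gamma$ for time $\tau$ with probability at least $1/2$. The expected time it spends above $x-1/\gamma$ during $[0,t+\tau]$ is $(t+\tau)\bar F(x-1/\gamma)$. Hence
$$\mathbf P\Big\{\sup_{0\le u\le t}W(u)>x\Big\}\le\frac{2(t+\tau)}{\tau}\bar F(x-1/\gamma)\le C(1+\gamma^2t)e^{-\gamma x}.$$

A tagged job raises the workload by at most $S$, and the workload of the other arrivals is stationary and independent of $S$. Taking $x=t-S-\gamma^{-1}\log J$ gives
$$\mathbf P\{\text{exposed}\mid S\}\le C(1+\gamma^2t)e^{-\gamma t}Je^{\gamma S}\,\mathbf 1\{S>s\}.$$
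Substituting this and (6) into (7) completes the proof. ∎

### 5.3 Upper Bound

We first show that a margin of width $d$ is hard to cross.

**Lemma 5.4 (Margin Bound).** *Let $0<d<t$, and let $Y$ be a cut process. Suppose that an arrival finding $Y>t-d$ raises $Y$ by at most $\varphi(S)$, net of immediate cuts, where $0\le\varphi(S)\le S$. Suppose that $\beta=\lambda\mathbf E[S-\varphi(S)]>0$. Then the level $Y$ found by a typical arrival satisfies*
$$\mathbf P\{Y+S>t\}\le C\beta^{-2}e^{-\gamma(t-d)-c\beta d}.$$

*Proof.* Let $X_\varphi$ be the net input process with job sizes $\varphi(S)$. Take $\theta=c\beta$, with $c$ small. Then $\gamma_0+\theta\le\theta_1$, and
$$u^{-1}\log\mathbf E[e^{\theta X_\varphi(u)}]\le\theta(\rho-\beta-1)+C\theta^2\le-\theta\beta/2 .$$

Suppose a tagged arrival at time 0 has $Y+S>t$. Consider the last arrival, up to and including the tagged one, that found $Y\le t-d$. Say it came at time $-u$, had size $S'$, and found workload $W'$. Then $W'+S'>t-d$.

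If $u=0$, then $S'>d$. Otherwise $Y$ stays above $t-d$ during $(-u,0)$, so $S'+X_\varphi(u)+S>d$, where $X_\varphi(u)$ is the net input over that interval.

Take a union bound over the earlier arrival, using Mecke's formula for Poisson processes. Apply Lundberg's inequality to $W'$, and a Chernoff bound to the second condition. The probability is at most
$$e^{-\gamma(t-d)-\theta d}\,\mathbf E[e^{(\gamma+\theta)S}]\Big(1+\lambda\mathbf E[e^{\theta S}]\int_0^\infty e^{-\theta\beta u/2}\,du\Big),$$
which is at most $C\beta^{-2}e^{-\gamma(t-d)-\theta d}$. ∎

**Lemma 5.5 (Performance of Shunt).** *For any class I distribution, with $s$ and $d$ as in Section 3.4,*
$$\mathbf P\{T^{\rm Shunt}>t\}\le(1+o(1))A(t,s).$$

*Proof.* The work $V$ in the main queue is a cut process, with one cut for each moved job. Let $p_1$ and $p_2$ be the fractions of jobs moved by Rules 1 and 2.

**Step 1: The main queue's idle probability.** Take $x_0=t-d-\sqrt t$. Every cut starts above $t-d$. So a cut of size $z\le\sqrt t$ has work weight $z$, and any larger cut has work weight at least $z\bar F(x_0)$. By Lemma 5.1,
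$$\mathbf P\{V=0\}\bar F(x_0)\ge\mathbf P\{V=0\}-(1-\rho)-F(x_0)\,\lambda\mathbf E[S;\,S>\sqrt t].$$
Therefore
$$\mathbf P\{V=0\}\le\frac{1-\rho}{F(x_0)}+\lambda\mathbf E[S;\,S>\sqrt t]=(1+o(1))\frac{1-\rho}{1-e^{-\gamma t}}.$$
The last step uses $x_0\sim t$ and Lemma 3.2. The first term is at least $c/t$, while the second is at most $Ce^{-c\sqrt t}$.

**Step 2: Rule 1.** Now take $x_0=t-d$. Each cut made by Rule 1 has count weight at least 1, so $\lambda p_1\le\mathbf P\{V=0\}\Sigma_s(t-d)$. Since $\gamma d\le1/\log t$, Step 1 and Lemma 3.2 give
$$p_1\le(1+o(1))A(t,s).$$

**Step 3: Rule 2.** Put $\varphi(S)=S\mathbf 1\{S<s\}$. Then
$$\beta=\lambda\mathbf E[S;\,S\ge s]\ge\rho\,\mathbf P\{S\ge s\}\ge\rho_0(\log^3t)/n .$$
A big arrival that finds $V>t-d$ is moved at once. So Lemma 5.4 applies, and
$$p_2\le C\beta^{-2}e^{-\gamma t-c\beta d}. \tag{8}$$

A second bound uses the big jobs that are already waiting. Suppose Rule 2 moves a tagged arrival at time 0. At that moment $V>t$, and the main queue has no unstarted big job. Let $D=\eta t$ for a small constant $\eta>0$. There are two cases.

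- *No job that arrived by time $-D$ is still in the main queue.* Then the work arriving in $(-D,0]$ exceeds $t$. By a Chernoff bound, this has probability at most $Ce^{-\theta_1t+CD}$. For small $\eta$, that is at most $Ce^{-\gamma t-ct}$.

- *Some such job is still in the main queue.* Then the server spent all of $[-D,0]$ on main-queue jobs that arrived by time $-D$. No later job has started service there, so every later big job has been moved. Hence $W(-D)+X_\varphi(D)+S>t$, where the three terms are independent. We have $\mathbf E[e^{\gamma X_\varphi(D)}]=\exp(-\lambda D\,\mathbf E[e^{\gamma S}-1;\,S\ge s])\le e^{-\gamma\beta D}$. By Lundberg's inequality, this case has probability at most $Ce^{-\gamma t-\gamma\beta D}$.

Thus
$$p_2\le Ce^{-\gamma t}\big(e^{-ct}+e^{-c\beta\gamma t}\big). \tag{9}$$

Recall that $n=\ell+\gamma t$. If $\ell\ge n/2$, then $\beta d\ge c\log^2t$, and we use (8). Otherwise $\beta\gamma t\ge c\log^3t$, and we use (9). In both cases, $p_2\le Ct^2e^{-\gamma t-c\log^2t}$. By (4), this is $o(A(t,s))$. ∎

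### 5.4 Main Proofs

*Proof of Theorem 4.1.* Since $n\ge\sqrt t$, regularity gives $q(n/\log^3t)\sim q(n)$. The upper bound then follows from Lemma 5.5 and (4).

For the lower bound, fix $\varepsilon\in(0,1)$ and put $s=(1+\varepsilon)q(n)$. By regularity, $\mathbf P\{S>s\}\le n^{-1-\delta}$ for some $\delta>0$ and all large $t$. By (4), it suffices to show that $\mathrm{OPT}(t)\ge(1-\varepsilon-o(1))A(t,s)$. We consider three cases.

(i) *$S$ is bounded.* Then $s>s_{\max}$ for large $t$, so the error term in Lemma 5.3 is zero. The claim follows from (3).

(ii) *$S$ is unbounded and $e^{-\gamma s}\le\varepsilon$.* By Lemma 5.2,
$$\mathrm{OPT}(t)\ge L(t)\sim A(t,\infty)\ge(1-\varepsilon)A(t,s).$$

(iii) *$S$ is unbounded and $e^{-\gamma s}>\varepsilon$.* Since $s\to\infty$, in this case $\gamma\to0$. So any fixed moment of $(1+S)^2e^{\gamma S}$ is eventually bounded. By Hölder's inequality,
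$$\mathbf E\big[\lceil S/s\rceil^2e^{\gamma S};\,S>s\big]=O(n^{-1-\delta/2}).$$
We also have $\ell(1+\gamma^2t)\le n$ and $s=O(\log n)$. By (4), the error term in Lemma 5.3, divided by $A(t,s)$, is $O(n^{-\delta/2}\log n)$. This tends to zero, and the claim follows from (3). ∎

*Proof of Theorem 4.2.* At fixed load, Lemmas 3.2 and 5.2 give $L(t)\sim C_{\rm opt}e^{-\gamma t}$. Shunt's cutoff $s$ tends to $s_{\max}$, so Lemma 5.5 gives the matching upper bound. ∎

## 6 Proof of Theorem 4.3: Simultaneous Thresholds

In this section and the next, the load is fixed.

### 6.1 Intermediate Lemmas

We first build a version of Shunt that disturbs only response times near $t$.

**Lemma 6.1 (Local Shunt).** *For every $\varepsilon>0$ there is $G$ such that, for all large $t$, some online policy has the following properties.*

1. *It is FCFS, except that it permutes the jobs arriving within each of certain time slots, called active.*
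2. *During an active slot, the workload lies in $(t-G,t+G)$. So do the response times of the slot's jobs, in any order of service.*
3. *It satisfies $\mathbf P\{T>t\}\le(C_{\rm opt}+\varepsilon)e^{-\gamma t}$.*

*Proof.* Choose a cutoff $s\in(0,s_{\max})$ for big jobs, and constants $D,H>0$. Divide time into slots of length $D$, with a uniformly random phase. Consider one slot, say $[0,D)$. Let $W_0$ be its initial workload, $N$ its number of arrivals, and $Z$ their total size.

The slot is active if $|W_0-t|\le H$ and $Z\le H$. Property 2 then holds with $G=2H+D+1$. For $t>G$, all jobs of an active slot arrive before FCFS would start any of them. So they can be permuted online.

Scan the jobs of an active slot in arrival order. At an arrival time $u$, let $V$ be $W_0-u$ plus the sizes of the slot's undeferred jobs so far. While $V>t$ and one of those jobs is big, defer the most recent big one. Serve the undeferred jobs in arrival order, followed by the deferred jobs.

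We bound the expected number of late jobs per slot in three parts.

*Deferred jobs.* Let $M_D=\sup_{u\le D}X(u)$. Deferral number $k+1$ requires $W_0+M_D>t+ks$. By Lemma 3.2 and dominated convergence, the expected number of deferrals is at most
$$(1+o(1))\,\frac{\kappa\,\mathbf E[e^{\gamma M_D}]}{\gamma(1-e^{-\gamma s})}\,e^{-\gamma t}.$$
By time reversal, $M_D$ is distributed as the workload at time $D$ of a queue started empty. Let $I$ be that queue's idle time up to $D$. Dynkin's formula and the definition of $\gamma$ give
$$\mathbf E[e^{\gamma M_D}]=1+\gamma\mathbf E[I]\le1+\gamma(1-\rho)D+\gamma\mathbf E[W].$$

*Undeferred jobs in active slots.* Such a job is late only if $V>t$ after its scan step. In that case, every big job of the slot so far has been deferred. So if the job arrives at time $u$, then $W_0+X_\varphi(u-)+S>t$, with $\varphi(S)=S\mathbf 1\{S<s\}$ and $\beta=\lambda\mathbf E[S;\,S\ge s]>0$ as before. The expected number of these jobs is at most
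$$\lambda\mathbf E[e^{\gamma S}]\,e^{-\gamma t}\int_0^\infty e^{-\gamma\beta u}\,du,$$
which does not depend on $D$.

*Jobs in inactive slots.* A late job requires $W_0+Z>t$. In an inactive slot, this forces $W_0>t+H$ or $Z>H$. So the expected number of these jobs is at most
$$e^{-\gamma t}\big(\lambda De^{-\gamma H}+\mathbf E[Ne^{\gamma Z};\,Z>H]\big).$$

Add the three bounds and divide by $\lambda D$. Choosing $s$ near $s_{\max}$, then $D$ large, then $H$ large, gives property 3. ∎

The next lemma shows that nearby thresholds conflict. Let
$$\Delta(t)=\mathbf P\{T>t\}-L(t)\ge0$$
be a policy's excess over the bound of Lemma 5.2.

**Lemma 6.2 (Conflict between Thresholds).** *Fix a finite $\eta\in(0,s_{\max}]$. There is $c>0$, depending on $S$, $\rho$ and $\eta$, such that the following holds. For every $g\ge\eta$, all large $t$, every $g'\in[\eta,g]$ and every policy,*
$$\Delta(t)+\Delta(t+g')\ge c\,e^{-\gamma t-\gamma(1-\rho/2)g}.$$

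*Proof.* Call a busy period *long* if $M\le t+\eta$ and the workload exceeds $t$ at two times more than $g$ apart. In a long busy period, the proof of Lemma 5.2 counts one job with $T>t$ and none with $T>t+g'$.

Suppose both counts are exact, and let the one late job arrive at time $a$. Whenever $W(u)>t$, some job of the busy period that arrived by time $u$ departs after $u+t$. It must be the late job, so $a\le u<a+g'$. This cannot hold at two times more than $g$ apart. So at least one count is exceeded, and
$$\Delta(t)+\Delta(t+g')\ge(1-\rho)\mathbf P\{\text{long}\}.$$

The event that a busy period is long shrinks as $g$ grows. So it suffices to bound its probability for large $g$. Consider the following successive events.

1. The first passage above $t$ lands in $(t,t+\eta]$. This has probability at least $\mathbf P\{t<M\le t+\eta\}\ge ce^{-\gamma t}$.
2. No job arrives for time $\eta$. This has probability $e^{-\lambda\eta}$.
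3. Over the next $g$ time units, the net input stays nonpositive and ends above $-(1-\rho/2)g$. This has probability tending to $1-\rho$ as $g\to\infty$. The workload is now $t-x$, where $0\le x\le\eta+(1-\rho/2)g$.
4. The supremum of the subsequent net input lies in $(x,x+\eta]$, and the queue does not empty before that input first exceeds $x$. This has probability at least $\mathbf P\{x<W\le x+\eta\}-e^{-\gamma t}$. By Lemma 3.2 and the positivity of $f$, that is at least $ce^{-\gamma x}-e^{-\gamma t}$.

Together, these events make the busy period long. The strong Markov property gives the bound. ∎

### 6.2 Main Proof

*Proof of Theorem 4.3.* Suppose the gaps $t_{k+1}-t_k$ tend to infinity. Choose $\varepsilon_k\to0$ slowly enough that, for all large $k$, Lemma 6.1 applies at $t_k$ and the intervals $(t_k-G_k,t_k+G_k)$ are disjoint. Run all of these modifications of FCFS together, with independent slot phases.

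By property 2, active slots for different $k$ are disjoint in time, so the combined policy is well defined. Also by property 2, the modification for one threshold moves no response time across another. Hence $\mathbf P\{T>t_k\}\le(C_{\rm opt}+\varepsilon_k)e^{-\gamma t_k}$ for large $k$. The policy is online, nonidling and nonpreemptive.

Conversely, suppose $\pi$ is optimal along $(t_k)$, so that $\Delta(t_k)=o(e^{-\gamma t_k})$. Take $\eta$ no larger than $s_{\max}$ or any gap. If infinitely many gaps were at most some $g$, then Lemma 6.2 with $g'=t_{k+1}-t_k$ would give a contradiction. This proves (a).

For (b), fix $g\ge\eta$ and apply Lemma 6.2 with $t=t_k$ and $g'=g$. We obtain
$$C^\pi\ge\liminf_{k\to\infty}e^{\gamma(t_k+g)}\Delta(t_k+g)\ge c\,e^{\gamma\rho g/2}.$$
Letting $g\to\infty$ gives $C^\pi=\infty$. ∎

## 7 Proof of Theorem 4.4: No Policy Is Strongly Optimal

The next lemma is the lower bound of Yu and Scully [17]. We include a proof because we need it for all policies in our model, including those whose tail constant does not exist.

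**Lemma 7.1.** *Every policy has $C^\pi\ge C_{\rm Boost}$.*

*Proof.* Assume $C^\pi<\infty$, and let $0<\theta<\gamma$. For a given job, let $\sigma(v)\in[0,1]$ be its service rate $v$ time units after it arrives. Put $B=\int_0^\infty\theta e^{\theta v}\sigma(v)\,dv$. All $S$ units of its service occur by time $T$, so
$$B\le e^{\theta T}(1-e^{-\theta S})\le e^{\theta(T-b(S))}.$$

Consider the jobs $i$ whose arrival times satisfy $a_i\le b(S_i)$. By Campbell's formula,
$$\mathbf E\sum_{i:\,a_i\le b(S_i)}e^{\theta a_i}B_i=\frac\lambda\theta\mathbf E[Be^{\theta b(S)}]\le\frac\lambda\theta\mathbf E[e^{\theta T}].$$

Let $Z$ be the total size of the jobs with $0<a_i\le b(S_i)$, which is independent of $W(0)$. The jobs in the sum receive at least $W(0)+Z$ service after time 0, at total rate at most 1. So the sum is at least $e^{\theta(W(0)+Z)}-1$. Therefore
$$\frac\lambda\theta\mathbf E[e^{\theta T}]\ge\mathbf E[e^{\theta W}]\,\mathbf E[e^{\theta Z}]-1 .$$

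Multiply by $\gamma-\theta$ and let $\theta\uparrow\gamma$. The limit superior of the left side is at most $\lambda C^\pi$. By Lemma 3.2, the right side tends to $\kappa\mathbf E[e^{\gamma Z}]$. Since $Z$ is a Poisson sum, this equals $\lambda C_{\rm Boost}$ by (5). ∎

*Proof of Theorem 4.4.* By Theorem 4.2, the supremum is at most $C^\pi/C_{\rm opt}$. For the reverse inequality, choose thresholds $t_k$ with gaps tending to infinity and $e^{\gamma t_k}\mathbf P\{T^\pi>t_k\}\to C^\pi$. Theorem 4.3(a) supplies an online policy $\pi'$ that is optimal along $(t_k)$. It attains the ratio $C^\pi/C_{\rm opt}$.

The first inequality in the theorem is Lemma 7.1, and it is an equality for Boost. For the second, use $b(S)\ge b(s_{\max})$ and $\lambda\mathbf E[e^{\gamma S}-1]=\gamma$ in (5). This gives
$$C_{\rm Boost}\ge\frac\kappa\lambda e^{\gamma b(s_{\max})}=\frac{C_{\rm opt}}{1-\rho}.\qquad∎$$

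The supremum does not change if competitors must themselves be weakly optimal. To see this, fix $\varepsilon$ and apply Lemma 6.1 at each $t_k$ with the same $G$. No response time then differs from its FCFS value by more than $2G$, and the ratio is at least $C^\pi/(C_{\rm opt}+\varepsilon)$.

## 8 Proof of Theorem 4.5: Unknown Job Sizes

By Lemma 3.2, $\bar F(t)/F(t)\sim1/(e^{\gamma t}-1)$ as $\rho\to1$ and $t\to\infty$.

**Lower bound.** Fix a blind policy and a tagged job. Let $\alpha$ be the service the job would receive by its deadline if it never completed. Because the policy is blind, $\alpha$ is independent of $S$. The job is late exactly when $S>\alpha$. Hence
$$\mathbf E[(S-\alpha)^+]\le r\,\mathbf P\{T>t\}.$$

Let $U$ be the workload of a nonidling queue in which each job brings $\min(S,\alpha)$ work. As in Lemma 5.3, $U\le t$. Let $Y$ be the process that is cut back to $t$ whenever it exceeds $t$.

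Starting at a time when $W=0$, let $K$ be the sum of $(S-\alpha)^+$ over the arrivals so far, minus the work cut from $Y$. Arrivals and service preserve the inequalities $K\ge0$ and $Y\le U+K$. So do cuts, because a cut has size $Y-t\le K$. Therefore, by (6),
$$\lambda r\,\mathbf P\{T>t\}\ge\mathbf P\{Y=0\}-(1-\rho)\ge(1-\rho)\frac{\bar F(t)}{F(t)}.$$

**Upper bound.** Fix an age $a<s_{\max}$, and let $r_a=\mathbf E[S-a\mid S>a]$. Set $d=\sqrt\ell$, and note that $\ell\to\infty$.

Serve the main queue in FCFS order. If a job has waited more than $t-d$ when its service starts, move it to the side queue after $a$ units of service, unless it has completed. This policy is blind.

Let $V$ be the total service that the jobs present will still receive in the main queue. Then $V$ is a cut process: an arrival that finds $V>t-d$ causes a cut of size $(S-a)^+$. Every cut ends above $t-d$, so with $x_0=t-d$ its work weight equals its size. By Lemma 5.1, the rate $\Lambda$ at which work is cut satisfies
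$$\Lambda\le(\Lambda+1-\rho)\bar F(t-d).$$
The fraction of jobs moved is therefore
$$\frac{\Lambda}{\lambda r_a}\le\frac{(1-\rho)\bar F(t-d)}{\lambda r_aF(t-d)}\sim\frac{1-\rho}{\lambda r_a(e^{\gamma t}-1)},$$
where we used $\gamma d\to0$ and $d/t\to0$. The last expression is at least $ce^{-\gamma t}/\ell$.

Any other late job has $V+S>t$ on arrival. Lemma 5.4 with $\varphi(S)=\min(S,a)$ bounds the fraction of such jobs by $Ce^{-\gamma t-c\sqrt\ell}$, with constants depending on $a$. This is negligible in comparison. Choosing $a$ with $r_a$ arbitrarily close to $r$ completes the proof. ∎

## 9 Shunt in Practice

Shunt needs only a running total of work and a list of the big jobs waiting. Two cautions apply.

First, our formulas are asymptotic in $t$, and we prove no rate of convergence. For unbounded job sizes, $q(n)$ grows at most logarithmically. So the fixed-load limit of Theorem 4.2 can be approached very slowly at high load. Theorem 4.1 keeps the factor responsible for this.

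Second, moved jobs may wait a long time. Theorem 4.3(b) shows that some cost of this kind is unavoidable: a policy that is optimal at its chosen thresholds must be far worse than FCFS at others. Shunt suits an objective with a definite threshold. When the threshold is large but unknown, Theorem 4.4 shows that Boost has the best worst-case ratio.

## 10 Conclusion

For the class I M/G/1 with known job sizes, we have found the asymptotically smallest fraction of jobs that must miss a large threshold, and a simple policy that attains it. For regular distributions, the answer is uniform over loads bounded away from zero. At fixed load, the optimum lies below the tail of Boost by a factor of at least $1/(1-\rho)$. No single policy tracks this optimum at all large thresholds, and no policy is strongly optimal.

Several questions remain open. One is the optimal constant for blind policies at fixed load. Another is the optimum at small thresholds. A third returns to the goal of Nudge: how small can $\mathbf P\{T>t\}$ be at a given $t$, among policies that stochastically improve upon FCFS?

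## Appendix A: Proof of Lemma 3.2

The definition of $\gamma$ gives
$$\frac{1-\rho}{\gamma}=\frac{\lambda\mathbf E[e^{\gamma S}-1-\gamma S]}{\gamma^2}.$$
This is bounded above and below by positive constants. It tends to $\mathbf E[S^2]/(2\mathbf E[S])$ as $\rho\to1$.

Let $k(x)=\lambda e^{\gamma x}\mathbf P\{S>x\}$. This is a probability density with mean $\mu=(1-\rho)/\kappa$. It extends continuously to $\rho=1$, where $\gamma=0$ and $\mu=\mathbf E[S^2]/(2\mathbf E[S])$. The first sentence of the lemma follows.

By (2), the function $z(x)=e^{\gamma x}f(x)/(1-\rho)$ solves the renewal equation $z=k+k*z$. We apply the Fourier method of [5], keeping track of $\rho$. Uniformly over $\rho\in[\rho_0,1]$, the density $k$ has bounded total variation and satisfies $k(x)\le Ce^{-cx}$. So its Laplace transform satisfies $|\hat k(p)|\le C/|p|$ for $\operatorname{Re}p\ge0$. Also $|\hat k(p)|<1$ in that half-plane, except at $p=0$.

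The continuous function $h(x)=z(x)-k(x)-(1-e^{-x})/\mu$ has Laplace transform
$$\hat h(p)=\frac{\hat k(p)^2}{1-\hat k(p)}-\frac1{\mu p(1+p)}.$$
The singularity at $p=0$ is removable. Hence $\hat h$ is jointly continuous in $p$ and $\rho$ on $\{\operatorname{Re}p\ge0\}\times[\rho_0,1]$, and $|\hat h(p)|\le C/(1+|p|^2)$. Laplace inversion gives
$$h(x)=\frac1{2\pi}\int_{-\infty}^\infty e^{i\xi x}\,\hat h(i\xi)\,d\xi .$$

As $\rho$ ranges over $[\rho_0,1]$, the functions $\xi\mapsto\hat h(i\xi)$ form a compact subset of $L^1$. The Riemann–Lebesgue lemma holds uniformly on such sets. So $h$ is uniformly bounded, and tends to zero uniformly. It follows that $e^{\gamma x}f(x)/\kappa$ is uniformly bounded and tends to 1 uniformly. Integrating gives the asymptotics of $\bar F$.

It remains to treat $F$. Take any sequence of loads and thresholds with $t\to\infty$. By passing to a subsequence, we may assume that $\gamma t$ tends to infinity or stays bounded. In the first case, $F(t)$ and $1-e^{-\gamma t}$ both tend to 1. In the second case, $\gamma\to0$ and $\int_0^te^{-\gamma x}dx\to\infty$, so
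$$F(t)=1-\rho+\int_0^tf(x)\,dx\sim\kappa\int_0^te^{-\gamma x}\,dx\sim1-e^{-\gamma t}.\qquad∎$$
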